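# A square-root lower bound for randomized Newton methods on monotone semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods halve the gap of a monotone semidefinite linear complementarity problem of order $n$ with $O(\sqrt n)$ Newton systems. We prove that no kernel function, step size rule or use of randomness can improve the exponent. Every algorithm that accesses the operator only through exact Newton systems and products, with the operator or its adjoint, needs $\Omega(\sqrt n/\log^2 n)$ of them to halve the gap from a point on the central path. The algorithm may use arbitrary monotone scalings and right-hand sides, infeasible iterates and unlimited further computation. The hard operators are strongly monotone and polynomially conditioned, but not self-adjoint. The result does not cover the nonnegative orthant or semidefinite optimization.

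*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 90C51, 90C60.

*Keywords.* Interior-point method, kernel function, semidefinite linear complementarity problem, randomized algorithm, lower bound.

## 1. Introduction

The subject of this paper is the semidefinite linear complementarity problem (SDLCP)

$$
S=M(X)+Q,\qquad XS=0,\qquad X\succeq0,\ S\succeq0, \tag{1.1}
$$

where $M$ is a monotone linear operator on the space $\mathbb S^n$ of symmetric matrices of order $n$, and $Q\in\mathbb S^n$.

Kojima, Shindoh and Hara [10] showed that a path-following interior-point method (IPM) reduces the gap of (1.1) by a constant factor in $O(\sqrt n)$ iterations. Peng et al. [15] introduced self-regular kernel functions, with which large-update methods come within a logarithmic factor of the small-update bound. Lesaja et al. [12] extended the kernel function approach to Cartesian $P_*(\kappa)$-LCPs over symmetric cones, a class that contains (1.1). Derbal and Kebbiche studied a kernel function with a double barrier term for semidefinite optimization [4] and for $P_*(\kappa)$-LCPs [5]. Recently, Ma et al. [13] improved the dependence on $\kappa$. None of these bounds has an exponent of $n$ below $1/2$.

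The experiments in [5] raise the question of whether this exponent is necessary. With the theoretical step size, the algorithm takes tens of thousands of iterations. With separate step sizes for the two variables, it takes two, for every size tested. Such steps do not preserve the linear equation of the problem. They are therefore not covered by the lower bounds of Todd and Ye [17], Deza et al. [7] and Allamigeon et al. [1], which concern feasible iterates with prescribed directions or neighborhoods. Those bounds also leave open what randomization can do, and it is an ingredient of several fast IPMs [8, 11].

We answer the question for (1.1). We let an algorithm do anything, as long as it learns about $M$ only from Newton systems and products. We prove that it needs

$$
\Omega\left(\sqrt n/\log^2 n\right)
$$

of these to halve the gap, even if it is randomized and all answers are exact (Theorem 6.1). This matches the upper bound of [10] up to the factor $\log^2n$.

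The closest lower bounds we know for randomized algorithms concern matrix–vector products [2, 6, 16, 20]. A Newton system is a stronger query, since it inverts a matrix that involves $M$ and an arbitrary scaling. We hide a chain of rank-two matrices in a random partial isometry. A point with a small gap must be correlated with the last link of the chain, whereas a Newton system uncovers only $O(\log n)$ links. Chains that must be discovered in order go back to Nemirovski and Yudin [14], and their randomized form is used in [19]. Bounding by likelihood ratios what queries reveal about a planted vector is an idea of Simchowitz et al. [16].

Section 2 describes the algorithms under consideration. Section 3 introduces the hard problems and their properties. Section 4 bounds the information obtainable about one link, and Section 5 applies this bound to the whole chain. The iteration complexity is derived in Section 6, and Section 7 concludes.

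Our notation is as follows. On $\mathbb S^n$ we use $\langle X,Y\rangle=\operatorname{tr}(XY)$, the associated norm $\|X\|$, and the spectral norm $\|X\|_2$. The identity matrix is $E$, the space of traceless matrices is $\mathbb S_0$, and $N=\dim\mathbb S_0$. Elements of $\mathbb S^n$ are often treated as vectors and written in lower case. For operators on $\mathbb S^n$, $I$ is the identity, $*$ the adjoint and $\|\cdot\|$ the operator norm. A contraction is an operator of norm at most one. The orthogonal projection onto a subspace $A$ is $P_A$, and $P_A^\perp=I-P_A$. Throughout, $\gamma>0$ is a sufficiently small absolute constant, $n$ is sufficiently large in terms of $\gamma$, and constants in $O(\cdot)$ do not depend on $\gamma$.

## 2. Preliminaries

An operator $M$ is monotone if $\langle X,M(X)\rangle\ge0$ for all $X$. We always take $Q=E-M(E)$. Then $X=S=E$ is on the central path and has gap $n$. The Newton system of an IPM has the form

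$$
\begin{cases}-M(\Delta X)+\Delta S=R_1,\\ \ \ \ \mathcal D(\Delta X)+\Delta S=R_2,\end{cases} \tag{2.1}
$$

where the scaling $\mathcal D$ is a monotone operator. Methods based on kernel functions use the Nesterov–Todd scaling, and the kernel function determines $R_2$.

**Definition 2.1.** A *query* is a system (2.1) with arbitrary $R_1,R_2$ and arbitrary monotone $\mathcal D$, or a product $M(X)$, or either of these with $M^*$ in place of $M$. A pair $(X,S)$ *halves the gap* if

$$
X,S\succeq0,\qquad \langle X,S\rangle\le n/2,\qquad \|S-M(X)-Q\|\le 1/100 .
$$

The algorithms we consider are described in Figure 1. The matrix $Q$ can be obtained with one query.

```
Input: the order n and the starting point X = S = E;
begin
  repeat
    choose a query by any measurable rule, possibly randomized,
      from the previous answers;
    receive its exact answer;
  until the algorithm decides to stop;
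  output a pair (X, S);
end.
```
Figure 1. Generic Newton algorithm.

**Lemma 2.1.** *Let $\|\bar C\|<1$ and $M=(I-\bar C)(I+\bar C)^{-1}$. Then $M$ is monotone. Every query can be answered from the solution of one system*

$$
a=\Phi b+r,\qquad b=\bar Ca, \tag{2.2}
$$

*or of the same system with $\bar C^*$, where the contraction $\Phi$ and the vector $r$ are computed from the query.*

*Proof.* The graph of $M$ consists of the pairs $(a+b,a-b)$ with $b=\bar Ca$, and $\langle a+b,a-b\rangle=\|a\|^2-\|b\|^2\ge0$. The same holds for $M^*$ and $\bar C^*$. In (2.1), substitute $\Delta X=a+b$ and $\Delta S=a-b+R_1$. This gives (2.2) with $\Phi=(I+\mathcal D)^{-1}(I-\mathcal D)$, which is a contraction because $\mathcal D$ is monotone. For $M(X)$, take $\Phi=-I$ and $r=X$. □

We use the following standard facts [3, 18], where $c>0$ is an absolute constant.

* **(F1)** If $h$ is uniform on the unit sphere of a $k$-dimensional space, then $\mathbb Ee^{\langle w,h\rangle}\le e^{\|w\|^2/(2k)}$. For unit $w$ and $0\le\lambda<k/2$, $\mathbb Ee^{\lambda\langle w,h\rangle^2}\le(1-2\lambda/k)^{-1/2}$.
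* **(F2)** A 1-Lipschitz function of two independent uniform unit vectors of $\mathbb R^n$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$.
* **(F3)** For a standard Gaussian vector $\xi$ and a symmetric matrix $Y$, $\mathbb P(|\xi^TY\xi-\operatorname{tr}Y|>t)\le2\exp(-c\min\{t^2/\|Y\|^2,\,t/\|Y\|_2\})$.
* **(F4)** The singular values of a $p\times q$ standard Gaussian matrix, $p\geq q$, lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.
* **(F5)** The unit sphere of a $k$-dimensional space has an $\eta$-net with at most $(1+2/\eta)^k$ points.

## 3. Properties of the new family of problems

Put

$$
T=\lfloor\gamma\sqrt n/\log n\rfloor,\qquad \sigma=n^{-2},\qquad\delta=n^{-3},\qquad\tau=n^{-20}.
$$

A *link* consists of uniform unit vectors $u,v\in\mathbb R^n$ and standard Gaussian vectors $g,g'\in\mathbb S_0$, all independent. It defines the traceless matrices

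$$
\bar\zeta=\frac{uu^T+vv^T-\frac2nE}{\sqrt2},\qquad \bar\nu=\frac{uu^T-vv^T}{\sqrt2},\qquad \zeta=\bar\zeta+\delta g,\qquad\nu=\bar\nu+\delta g' .
$$

Note that

$$
\|\bar\zeta\|^2=1+(u^Tv)^2-2/n,\qquad\|\bar\nu\|^2=1-(u^Tv)^2. \tag{3.1}
$$

Take independent links indexed by $t=1,\dots,T$, put $\zeta_0=E/\sqrt n$, and let

$$
Z=\operatorname{span}(\zeta_0,\dots,\zeta_{T-1}),\qquad Z'=\operatorname{span}(\nu_1,\dots,\nu_T).
$$

We define three operators.

* $K$ maps the Gram–Schmidt orthonormalization of $(\zeta_0,\dots,\zeta_{T-1})$, in order, to that of $(\nu_1,\dots,\nu_T)$, and vanishes on $Z^\perp$.
* $G$ is a random partial isometry of rank $\lceil N/1000\rceil$ from $Z^\perp$ to $\mathbb S_0\cap Z'^\perp$, and vanishes on $Z$. Its law is uniform, that is, invariant under the orthogonal groups of both spaces.
* $W$ is an independent operator on $\mathbb S^n$ with independent standard Gaussian entries.

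The random problem is given by

$$
C=K+G,\qquad \bar C=(1-\sigma)C+\tau W,\qquad M=(I-\bar C)(I+\bar C)^{-1}. \tag{3.2}
$$

The operator $C$ is a partial isometry. We call the problem *regular* if $\|W\|\le3n$, all $g_t,g_t'$ have norm at most $n$, and any two distinct vectors among the $u_t,v_t$ have squared inner product at most $20\log n/n$. By (F1) and (F4), this has probability at least $1-n^{-8}$.

**Lemma 3.1.** *For a regular problem the following hold.*

*(a) $\|\bar C\|\le1-\sigma/2$, $\|M\|\le4n^2$, and $\langle X,M(X)\rangle\ge\|X\|^2/(8n^2)$ for all $X$.*

*(b) There is an upper triangular matrix $U$ such that*

$$
K\zeta_t=\sum_{s\le t}U_{st}\,\nu_{s+1},\qquad K^*\nu_{t+1}=\sum_{s\le t}(U^{-1})_{st}\,\zeta_s .
$$

*The matrices $U$, $U^{-1}$ and the Gram matrices of the two sequences differ from the identity by $O(\log n/n)$ in each entry.*

*(c) $\|\sum_t(u_tu_t^T+v_tv_t^T)\|_2\le2$.*

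*Proof.* Part (a) follows from $\tau\|W\|\le\sigma/2$ and the description of the graph of $M$ in Lemma 2.1.

In (b), the claim on the Gram matrices follows from regularity and (3.1). Let $R$ and $R'$ be their upper triangular Cholesky factors, so that $U=R'^{-1}R$. Since $T\log n/n\to0$, the entrywise bound passes to $R$ and $R'$ by induction in the Cholesky recursion. For the same reason it is preserved by products and inverses.

The norm in (c) is that of the Gram matrix of the $2T$ vectors $u_t,v_t$. It is at most $1+2T\sqrt{20\log n/n}\le2$. □

The next lemma shows that halving the gap forces a large correlation with the last link.

**Lemma 3.2.** *If the problem is regular and $(X,S)$ halves the gap, then $b=(X-S)/2$ satisfies $\|b\|\le n$ and $|\langle\nu_T,b\rangle|\ge\sqrt n/5$.*

*Proof.* Put $a=(X+S)/2-E$ and $\vartheta=\operatorname{tr}(E+a)/n$. Since $X,S\succeq0$, we have $\|b\|\le\vartheta n$ and $\|a\|\le\vartheta n+\sqrt n$. The identity

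$$
2(\bar Ca-b)=(I+\bar C)(S-M(X)-Q)
$$

gives $\|b-\bar Ca\|\le1/100$. Therefore

$$
\frac n2\ge\langle X,S\rangle=(2\vartheta-1)n+\|a\|^2-\|b\|^2\ge(2\vartheta-1)n-\frac{2\vartheta n+\sqrt n}{100}.
$$

It follows that $\vartheta\le0.76$, and hence $\|a\|,\|b\|\le n$ and $\|b-Ca\|\le1$.

Let $\alpha_t=\langle\zeta_t,a\rangle$ and $\beta_t=\langle\nu_t,b\rangle$. Then $0.24\sqrt n\le|\alpha_0|\le\sqrt n$. For $t\ge1$ put

$$
p_t=\langle u_tu_t^T+v_tv_t^T,E+a\rangle/\sqrt2 .
$$

From $E+a\pm b\succeq0$ we get $p_t\ge|\langle\bar\nu_t,b\rangle|\ge|\beta_t|-1$. Also $\langle\bar\zeta_t,a\rangle=p_t-\sqrt2\,\vartheta$, so $|\alpha_t-p_t|\le2$. Thus $|\alpha_t|\ge|\beta_t|-3$, and Lemma 3.1(c) gives $\sum_t|\alpha_t|\le3n$.

Since $G^*\nu_{t+1}=0$, Lemma 3.1(b) now yields $\beta_{t+1}=\alpha_t+O(\log n)$. Consequently

$$
|\beta_T|\ge0.24\sqrt n-O(T\log n)\ge\sqrt n/5 .\qquad\square
$$

## 4. A bound for the information on one link

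We begin with a concentration inequality for a tilted measure on the sphere.

**Lemma 4.1.** *For every constant $\beta\ge1$ there is a constant $c(\beta)$ with the following property. Let $Y\in\mathbb S_0$ satisfy $\|Y\|_2\le15\sqrt\gamma\,n$, and let $P$ be the projection onto a subspace of $\mathbb S_0$ of dimension at most $10T$. If the unit vector $u$ has density proportional to $\exp(u^TYu)$, then*

$$
\left\|P\left(uu^T-2n^{-2}Y\right)\right\|\le c(\beta)\,\gamma/\sqrt n
$$

*except with probability $e^{-\beta\gamma\sqrt n}$.*

*Proof.* Choose $\omega$ so that $\Sigma=(\omega E-2Y)^{-1}$ is positive definite with trace one. Then $|\omega-n|\le30\sqrt\gamma\,n$ and $\|\Sigma\|_2\le2/n$. Expanding each eigenvalue gives

$$
\left\|\Sigma-\omega^{-1}E-2n^{-2}Y\right\|=O(\gamma/\sqrt n). \tag{4.1}
$$

Let $x\sim\mathcal N(0,\Sigma)$. We compare $u$ with $x/\|x\|$, as in the sampling method of Kent et al. [9]. Put $q(w)=w^T\Sigma^{-1}w$. On the unit sphere, the density of $u$ is proportional to $e^{-q/2}$ and that of $x/\|x\|$ is proportional to $q^{-n/2}$. Their ratio is proportional to $q^{n/2}e^{-q/2}$. This function is largest at $q=n$, and is within a constant factor of its maximum when $q=n+O(\sqrt n)$. By Chebyshev's inequality,

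$$
q(x/\|x\|)=x^T\Sigma^{-1}x/\|x\|^2=n+O(\sqrt n)
$$

with probability at least $1/2$. So the density of $u$ is at most a constant times that of $x/\|x\|$, and it suffices to treat the latter.

Apply (F3) to each point of a $1/2$-net of the unit sphere of the range of $P$. The net has $e^{O(T)}$ points, so

$$
\|P(xx^T-\Sigma)\|=O(\beta\gamma/\sqrt n)
$$

except with probability $e^{-2\beta\gamma\sqrt n}$. Again by (F3), $|\|x\|^2-1|\le\sqrt\gamma$ except with probability $e^{-\Omega(\gamma n)}$. Now use (4.1) and $PE=0$. Since $\|2n^{-2}Y\|=O(\sqrt{\gamma/n})$, dividing by $\|x\|^2$ causes a further error of only $O(\beta\gamma/\sqrt n)$. □

### 4.1. A game on one link

A referee draws a link, puts $z_1=\zeta$ and $z_2=\nu$, and tells a player $\|z_1\|^2$ and $\|z_2\|^2$. We write $\bar z_1=\bar\zeta$ and $\bar z_2=\bar\nu$. For each *side* $k=1,2$ there is a subspace $H_k\subseteq\mathbb S_0$, initially zero. The player makes at most $10T$ moves. Each move is made on one side $k$ and has one of two types.

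* *Probe.* The player chooses a unit vector $h\in\mathbb S_0\cap H_k^\perp$ and receives $y=\langle h,z_k\rangle$.
* *Sample.* The player chooses a number $y$ and receives a unit vector $h\in\mathbb S_0\cap H_k^\perp$, uniformly distributed subject to $\langle h,z_k\rangle=y$.

In both cases $h$ is added to $H_k$. The sum of $y^2$ over all samples is not allowed to exceed $\gamma/n$. At the end, the player may name a contraction $\Phi$. The player wins, and the game stops, as soon as one of the following occurs.

* **(W1)** $|\|z_k\|^2-1|>21\log n/n$ for some $k$.
* **(W2)** The sum of $y^2$ over all probes exceeds $c_1\gamma^2/n$.
* **(W3)** $|\langle z_1,\Phi z_2\rangle|>1/50$.

Here $c_1$ is an absolute constant, fixed in the next proof, and we assume $10^6c_1\gamma\le1$. As long as the player has not won,

$$
\|P_{H_k}z_k\|^2\le2\gamma/n . \tag{4.3}
$$

The gain from $\gamma$ in the sample budget to $\gamma^2$ in (W2) is what will keep distant links hidden.

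**Lemma 4.2.** *For a suitable $c_1$, every player wins with probability at most $n^{-8}$.*

*Proof.* The event (W1) and the event $\max\{\|g\|,\|g'\|\}>n$ together have probability $O(n^{-10})$. We may fix the player's own randomness.

*Step 1: the likelihood ratio.* Let $\mathbb P_0$ be the law under which $(u,v)$ has its original distribution and the game is played independently of it. Under $\mathbb P_0$, the squared norms and the answers to probes are uniform on $[-2,2]$, and each sample is uniform on the unit sphere of $\mathbb S_0\cap H_k^\perp$.

Consider transcripts in which (W1) does not occur. The true law of the transcript and $(u,v)$ has the density

$$
4^{j+2}\,p_1p_2\prod_{\text{samples }i}f_i(y_i)^{-1} \tag{4.4}
$$

with respect to $\mathbb P_0$, where:

* $j$ is the number of probes;
* $p_k$ is the joint density, given $(u,v)$, of $\|z_k\|^2$ and the $\langle h_i,z_k\rangle$ at the recorded values, with the vectors $h_i$ of side $k$ held fixed;
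* $f_i$ is the density of $\langle h,z_k\rangle$ for a uniform unit vector $h$ in the space available at move $i$.

Formula (4.4) follows by induction from Bayes' rule. Indeed, $f_i$ depends on $z_k$ only through $\rho=\|P_{H_k}^\perp z_k\|$, which the transcript determines. So, given $(u,v)$ and the transcript, $z_k$ is always its Gaussian law conditioned on the recorded values.

We bound the factors of (4.4). Given the $\langle h_i,z_k\rangle$, the variable $\|z_k\|^2/\delta^2$ is a shifted noncentral chi-square variable, whose density is at most one. Each $\langle h_i,z_k\rangle$ contributes a Gaussian density with variance $\delta^2$. For a probe we bound it by $1/\delta$. For a sample we bound it by

$$
\delta^{-1}\exp\left(Ny_i(\langle h_i,\bar z_k\rangle-y_i)+N^2y_i^2\delta^2/2\right).
$$

Moreover, $f_i(y)\ge\frac12(1-y^2/\rho^2)^{N/2}$, and $\rho^2=1+O(\log n/n)$ by (4.3). Put

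$$
J=N\sum_{\text{samples}}y_i^2,\qquad Y_k=N\sum_{\text{samples on side }k}y_ih_i .
$$

Since $J\le\gamma n$, we have $\prod_i f_i(y_i)^{-1}\le n^{O(T)}e^{J/2}$. Hence, for an absolute constant $c_0$, the density (4.4) is at most $e^{c_0\gamma\sqrt n}\Lambda$, where

$$
\Lambda=\exp\left(\langle Y_1,\bar z_1\rangle+\langle Y_2,\bar z_2\rangle-J/2\right). \tag{4.5}
$$

*Step 2: events of exponentially small probability.* Put $J'=NJ/(N-10T)$, so that $J'\le\gamma n$ and $J'-J=o(1)$. Applying (F1) to one sample at a time gives, for fixed $w_1,w_2$ of norm at most $\varrho$,

$$
\mathbb E_0\exp\left(\langle Y_1,w_1\rangle+\langle Y_2,w_2\rangle-\varrho^2J'/2\right)\le1 . \tag{4.6}
$$

With (3.1) and (F1), this implies

$$
\mathbb E_0\Lambda\le(1+o(1))\,\mathbb E\,e^{\gamma n(u^Tv)^2/2}\le2,\qquad \mathbb E_0\Lambda^2\le e^{4\gamma n}. \tag{4.7}
$$

By the Cauchy–Schwarz inequality, an event of $\mathbb P_0$-probability $p$ has true probability at most $e^{3\gamma n}\sqrt p$, outside (W1). We use this twice.

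First, (4.6) gives $\mathbb P_0(|x^TY_kx|>5\sqrt\gamma\,n)\le2e^{-12n}$ for each unit $x\in\mathbb R^n$. By a $1/4$-net argument,

$$
\|Y_1\|_2,\ \|Y_2\|_2\le10\sqrt\gamma\,n \tag{4.8}
$$

fails with $\mathbb P_0$-probability at most $e^{-n}$.

Second, for a fixed contraction $\Phi$, the function $\langle\bar z_1,\Phi\bar z_2\rangle$ of $(u,v)$ is $O(1)$-Lipschitz. It changes sign when $u$ and $v$ are exchanged, so its mean is zero. By (F2), its absolute value exceeds $1/100$ with $\mathbb P_0$-probability at most $2e^{-c'n}$, for an absolute $c'>0$.

As $\gamma$ is small, the failure of (4.8) and the event (W3) are negligible under the true law.

*Step 3: the probes.* Fix a transcript satisfying (4.8), and let $P_k$ project onto the span of the probes of side $k$. The vectors $h_i$ of one side are orthogonal, so $P_kY_k=0$.

Reweight the law of $(u,v)$ by $\Lambda$. The two vectors remain independent, with densities proportional to $\exp(u^TY_+u)$ and $\exp(v^TY_-v)$, where $Y_\pm=(Y_1\pm Y_2)/\sqrt2$. Apply Lemma 4.1 with $\beta=c_0+1$ to both vectors and both projections. The first-order terms in $P_k\bar z_k$ add up to $2n^{-2}P_kY_k=0$. Therefore, for a suitable absolute constant $c_1$,

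$$
\|P_1\bar z_1\|^2+\|P_2\bar z_2\|^2\le c_1\gamma^2/(2n) \tag{4.9}
$$

except with reweighted probability $4e^{-\beta\gamma\sqrt n}$.

By (4.5) and (4.7), the true probability that (4.8) holds and (4.9) fails is at most $8e^{-\gamma\sqrt n}$. Finally, (4.9) excludes (W2) when $\|g\|,\|g'\|\le n$. □

## 5. Products with the hidden operator

In this section, an algorithm asks only for products with $C$ and $C^*$, at most $T-2$ of them. We give it some additional information.

At *stage* $l$, that is, after $l-1$ products, links $1,\dots,l$ have been disclosed. The algorithm knows subspaces $A\ni\zeta_0,\dots,\zeta_{l-1}$ and $B\ni E,\nu_1,\dots,\nu_l$ with

$$
CA\subseteq B,\qquad C^*B\subseteq A,
$$

and it knows $C$ on $A$ and $C^*$ on $B$. Initially, $A=\operatorname{span}(\zeta_0)$ and $B=\operatorname{span}(E,\nu_1)$.

The algorithm then chooses $x$ and asks for $Cx$ or $C^*x$. After this choice, link $l+1$ is disclosed, $\zeta_l$ is added to $A$, and $\nu_{l+1}$ is added to $B$. If $Cx$ was requested, the algorithm receives $Cx$ and $C^*Cx$. We add $Cx$ to $B$, and $x$ and $C^*Cx$ to $A$. The case of $C^*x$ is symmetric. Since $CC^*C=C$, the inclusions above are preserved.

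**Lemma 5.1.** *Suppose that at each stage the algorithm also names a matrix $X$ and a contraction $\Phi$. With probability $1-O(n^{-7})$, the following hold at every stage.*

*(a) $|\langle\nu_T,X\rangle|\le\sqrt{2\gamma/n}\,\|X\|$.*

*(b) $\|C'\Phi C'\|\le1/2$, where $C'=CP_A^\perp$.*

*Proof.* *Step 1: the form of an answer.* Condition on the links and the past answers. By invariance, $G$ restricts to a uniform partial isometry from $(A+Z)^\perp$ to $(B+Z')^\perp$. Each product has lowered its rank by at most one.

Consider a request $Cx$ with $x\notin A+Z$. The space $A+\mathbb Rx$ contains a vector

$$
x^\circ=f+\sum_{s>l}\lambda_s\zeta_s,\qquad f\perp A+Z,\quad\|f\|=1,
$$

and the answer is determined by the answer for $x^\circ$. With $\mu=\|Gf\|^2$, we have

$$
Gf=\sqrt\mu\,f_2,\qquad G^*Gf=\mu f+\sqrt{\mu(1-\mu)}\,f_1 .
$$

Here $f_1$ and $f_2$ are uniform unit vectors in $(A+Z+\mathbb Rf)^\perp$ and $(B+Z')^\perp$. They and $\mu$ are independent, and the law of $\mu$ depends only on dimensions. By (F4), $1/2000\le\mu\le1/2$ except with probability $e^{-n}$. The answer thus amounts to the two vectors

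$$
f_1+\sqrt{\frac{1-\mu}{\mu}}\sum_s\lambda_s\zeta_s,\qquad f_2+\frac1{\sqrt\mu}\sum_s\lambda_sK\zeta_s . \tag{5.1}
$$

A request $C^*x$ has the same description, with the two sequences exchanged and $K^*$ in place of $K$.

*Step 2: reduction to the game.* Let $Z_t$ and $Z_t'$ be the spans defining $Z$ and $Z'$ with $\zeta_t$ and $\nu_t$ left out. For each $t\ge2$, we describe a player of the game on link $t$ who simulates the process until that link is disclosed.

The player draws the other links, the numbers $\mu$ and the random choices of the algorithm. It begins by probing bases of $Z_t\cap\mathbb S_0$ and $Z_t'$. From then on it maintains

$$
H_1=(A+Z_t)\cap\mathbb S_0,\qquad H_2=(B+Z_t')\cap\mathbb S_0 .
$$

For $t=T$, side 1 is not used. The player knows $\|z_k\|$ and the inner products of $z_k$ with all vectors of $H_k$. So it knows both Gram matrices, and hence $U$.

When $x$ is requested, the player probes the new direction of $x$. It can then compute $x^\circ$, the numbers $\lambda_s$, and all coefficients in (5.1).

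Each of $x^\circ$ and the two vectors in (5.1) has the form $f'+\lambda z_k+w$. Here $w$ is known and lies in $H_k$, the number $\lambda$ is known, and $f'$ is a unit vector orthogonal to $H_k$ and $z_k$. With $\rho=\|P_{H_k}^\perp z_k\|$, the new direction and its inner product with $z_k$ are

$$
h=\frac{f'+\lambda P_{H_k}^\perp z_k}{\sqrt{1+\lambda^2\rho^2}},\qquad y=\frac{\lambda\rho^2}{\sqrt{1+\lambda^2\rho^2}}. \tag{5.2}
$$

When $f'$ is uniform, $h$ is distributed as a sample with this value of $y$. So the player obtains (5.1) from two samples. While the player has not won, (5.2) gives $|y|\le2|\lambda|$ and $|\lambda|\le3|y|$.

At stage $t-1$, the player makes only the probe, and only if the request is $Cx$. It gives up if a sample would exceed its budget, or if a request is *degenerate*. By this we mean $x\in(A+Z)\setminus A$ for a request $Cx$, or $x\in(B+Z')\setminus B$ for a request $C^*x$.

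For each stage $l<t$ we also introduce a second player. It makes the same moves up to stage $l$, and then ends the game as follows. It replaces $\Phi$ by $P_A^\perp\Phi P_B^\perp$, which does not change $C'\Phi C'$. It probes the subspace $\Phi^*Z_t$ and the traceless part of $X$ on side 2, and names $\Phi$.

There are at most $n$ players in all, and each makes at most $10T$ moves. All their games are realized by the actual process. By Lemma 4.2, with probability $1-O(n^{-7})$ no player wins, the problem is regular, and every $\mu$ lies in $[1/2000,1/2]$. We assume this from now on.

*Step 3: no player gives up.* Suppose that none has given up before stage $l$. A degenerate request $Cx$ would put some $\zeta_s$ with $s>l$ in $A+\mathbb Rx+Z_s$. The probe of player $s$ would then win. The same argument applies to $C^*x$.

Next consider the coefficient $\lambda_s$ of link $s$ in the vectors $x^\circ$. Since (W2) has not occurred, the sum of its squares over the products up to stage $l$ is at most $9c_1\gamma^2/n$, for every $s\ge l+1$.

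Let $t\ge l+2$. By Lemma 3.1(b), the coefficient of link $t$ in (5.1) involves only the $\lambda_s$ with $s\ge t-1$. The absolute values of their weights add up to at most $2/\sqrt\mu$. By Minkowski's inequality and $|y|\le2|\lambda|$, the samples required by player $t$ up to stage $l$ satisfy

$$
\sum y^2\le 4\cdot2000\cdot(1+4+4)\cdot9c_1\gamma^2/n\le\gamma/n .
$$

This completes the induction. Part (a) now follows from (4.3), applied to the second player on link $T$.

*Step 4: proof of (b).* Let $\mathcal I_1=P_A^\perp Z$ and $\mathcal F_1=P_B^\perp Z'$. Let $\mathcal I_2$ and $\mathcal F_2$ be the initial and final spaces of the restriction of $G$ in Step 1. The operator $C'$ vanishes on the orthogonal complement of $\mathcal I_1\oplus\mathcal I_2$, and its range lies in $\mathcal F=\mathcal F_1\oplus\mathcal F_2$. Hence

$$
\|C'\Phi C'\|\le\|P_{\mathcal I_2}\Phi P_{\mathcal F}\|+\|P_{\mathcal I_1}\Phi P_{\mathcal F_2}\|+\|P_{\mathcal I_1}\Phi P_{\mathcal F_1}\|. \tag{5.3}
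$$

Given the links and the past, $\mathcal I_2$ and $\mathcal F_2$ are independent uniform subspaces of spaces of dimension $(1-o(1))N$. All the subspaces in (5.3) have dimension at most $N/990$. Represent a uniform subspace as the range of a Gaussian matrix and apply (F4). Except with probability $e^{-n}$, each of the first two terms is at most $2/(\sqrt{990}-1)+o(1)<1/10$.

For the last term, take unit vectors $x\in\mathcal I_1$ and $x'\in\mathcal F_1$. For each $s>l$ write

$$
x=x_s+\alpha_s\zeta_s,\qquad x'=x_s'+\beta_s\nu_s,\qquad x_s\in A+Z_s,\quad x_s'\in B+Z_s',
$$

with $\alpha_T=0$. By (4.3),

$$
|\alpha_s|\le(1+o(1))\left(|\langle x,\zeta_s\rangle|+n^{-1/2}\right).
$$

With Lemma 3.1(b), this gives $\sum_s\alpha_s^2\le4$ and $\|x_s\|\le4$. In the same way, $\sum_s\beta_s^2\le4$.

Since $\Phi$ vanishes on $B$, we have $\Phi x'=\sum_{s>l}\beta_s\Phi\nu_s$. Since $\Phi^*$ vanishes on $A$, the vector $\Phi^*x_s$ lies in the subspace probed by the second player on link $s$. By (4.3) and the failure of (W3),

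$$
|\langle x,\Phi x'\rangle|\le\sum_{s>l}|\beta_s|\left(4\sqrt{2\gamma/n}+|\alpha_s|/50\right)\le\frac4{50}+o(1).
$$

So the right-hand side of (5.3) is less than $1/2$. □

## 6. Iteration complexity

It remains to reduce Newton systems to products. We first solve them approximately. Put $\tilde C=(1-\sigma)C$.

**Lemma 6.1.** *On the event of Lemma 5.1, $O(\log n)$ products suffice to compute $(I-\Phi\tilde C)^{-1}r$ with error at most $n^{-100}\|r\|$, for any contraction $\Phi$ and any $r$ chosen at the current stage. The same holds with $\tilde C^*$.*

*Proof.* Absorb the factor $1-\sigma$ into $\Phi$, and let $A,B$ be the current subspaces. The operator $R=(I-\Phi CP_A)^{-1}$ is known and has norm at most $n^2$. Put

$$
\Phi'=P_A^\perp R\,\Phi P_B^\perp .
$$

This is a contraction. Indeed, if $b\perp B$ and $a=R\Phi b$, then $a=\Phi(CP_Aa+b)$ with $CP_Aa\in B$. So $\|a\|^2\le\|P_Aa\|^2+\|b\|^2$.

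The vector $a$ to be computed satisfies $a=R(r+\Phi b')$, where $b'=C'a$ solves

$$
b'=C'Rr+C'\Phi'b' .
$$

Name $\Phi'$ in Lemma 5.1(b). Then $\|(C'\Phi')^2\|\le1/2$. So $O(\log n)$ terms of the Neumann series for $b'$ give the required accuracy, and each term costs one product. For $\tilde C^*$, exchange $A$ and $B$ and name the adjoint of the resulting contraction. □

The perturbation $\tau W$ in (3.2) makes exact answers no more useful than approximate ones.

**Lemma 6.2.** *There is an absolute constant $c_2$ such that, if $c_2k\log n\le T-2$, the exact answers to $k$ adaptive systems (2.2), with $\bar C$ or $\bar C^*$, can be simulated with at most $c_2k\log n$ products. The joint law of the links and the answers changes by $O(n^{-7})$ in total variation.*

*Proof.* We treat a system with $\bar C$; the other case is symmetric. Condition on $C$ and on the previous answers. These answers determine $\bar C$ on a subspace $\mathcal X$ and $\bar C^*$ on a subspace $\mathcal Y$. Put

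$$
W'=P_{\mathcal Y}^\perp WP_{\mathcal X}^\perp,\qquad C_1=\bar C-\tau W' .
$$

Assume inductively that $W'$ is a standard Gaussian map from $\mathcal X^\perp$ to $\mathcal Y^\perp$. We show that this is preserved, at a small cost in total variation.

With one product per system, the simulator knows $C$ on $\mathcal X$ and $C^*$ on $\mathcal Y$. So it knows $C_1-\tilde C=\tau(W-W')$. Outside an event of exponentially small probability, this operator has norm at most $6\tau n$, and $\|C_1\|\le1-\sigma/2$.

*Step 1: normalization.* Let $x=(I-\Phi\bar CP_{\mathcal X})^{-1}r$, which is known. Subtracting $P_{\mathcal X}x$ from the unknown $a$ replaces $r$ by $P_{\mathcal X}^\perp x$. If this vector is zero, the answer is already known. Otherwise we may assume $r\perp\mathcal X$ and $\|r\|=1$.

Put $a_0=(I-\Phi C_1)^{-1}r$ and $s=\|P_{\mathcal X}^\perp a_0\|$. The identity

$$
P_{\mathcal X}^\perp a_0=r+P_{\mathcal X}^\perp(I-\Phi C_1P_{\mathcal X})^{-1}\Phi C_1P_{\mathcal X}^\perp a_0
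$$

shows that $s\ge\sigma/3$.

*Step 2: the law of the answer.* With $\xi=W'a/s\in\mathcal Y^\perp$, the answer is

$$
b=F(\xi):=(I-C_1\Phi)^{-1}(C_1r+\tau s\xi).
$$

Put $w=P_{\mathcal X}^\perp a_0/s$ and $\Theta=P_{\mathcal X}^\perp(I-\Phi C_1)^{-1}\Phi$, so that $\|\Theta\|\le2n^2$. Then $\xi$ solves

$$
\xi=W'(w+\tau\Theta\xi). \tag{6.1}
$$

Split $W'$ into the independent Gaussian parts $g=W'w$ and $W''=W'P_{\mathbb Rw}^\perp$. Equation (6.1) becomes

$$
g=\frac{\xi-\tau W''\Theta\xi}{1+\tau\langle w,\Theta\xi\rangle}. \tag{6.2}
$$

On the set where $\|\xi\|,\|W''\|\le4n$, we have $\|g-\xi\|=O(\tau n^4)$. There the Jacobian determinant of $\xi\mapsto g$ and the ratio of the Gaussian densities at $g$ and $\xi$ are both $1+O(\tau n^5)$. So $(\xi,W'')$ is within $O(\tau n^5)$, in total variation, of a pair of independent standard Gaussians.

Consider instead the law in which $\xi$ is standard Gaussian and $W'$ is then drawn from its Gaussian law conditioned on (6.1). Given $\xi$, the density of $W''$ is proportional to the product of the Gaussian densities at $W''$ and at (6.2). So the same estimate holds for this law.

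Under both laws, $W'$ is the same function of $(\xi,W'')$. We may therefore pass to the second law at a cost of $O(\tau n^5)$. Under it, the answer is $F(\xi)$ with $\xi$ standard Gaussian, and the inductive assumption holds for the next system.

*Step 3: sampling the answer.* Since $\|C_1-\tilde C\|/\sigma\le n^{-16}$, a bounded number of applications of Lemma 6.1 solves systems with $I-\Phi C_1$ to relative error $n^{-80}$, by iterative refinement. The simulator draws $\xi$ and computes $s$, and then $F(\xi)$, with error at most $\tau^3$.

The range of $F$ is the affine space

$$
\mathcal A=\{b:\ P_{\mathcal Y}(b-\bar C(\Phi b+r))=0\},
$$

which is known exactly. The simulator projects its approximation onto $\mathcal A$ and adds isotropic Gaussian noise in $\mathcal A$ of standard deviation $\tau^2$.

The result is within $O(\tau)$, in total variation, of $F(\xi)$ plus the same noise. The covariance of $F(\xi)$ on $\mathcal A$ is at least $(\tau\sigma/6)^2$ in every direction. So the noise changes its law by $O(\tau)$ as well.

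Summing over the $k$ systems, and adding the probability that the event of Lemma 5.1 fails, completes the proof. □

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$ there is a probability distribution on operators $M$ on $\mathbb S^n$ satisfying*

$$
\|M\|\le4n^2,\qquad\langle X,M(X)\rangle\ge\|X\|^2/(8n^2)\quad\text{for all }X,
$$

*such that every algorithm of Figure 1, deterministic or randomized, that makes at most*

$$
c\,\frac{\sqrt n}{\log^2n}
$$

*queries halves the gap of (1.1), with $Q=E-M(E)$, with probability at most $1/n$.*

*Proof.* Take the distribution (3.2), conditioned on regularity. The bounds on $M$ are Lemma 3.1(a). The conditioning changes probabilities by $O(n^{-8})$.

Let $c=\gamma/(2c_2)$. By Lemmas 2.1 and 6.2, the algorithm can be simulated with at most $T-2$ products, up to total variation $O(n^{-7})$. Let $(X,S)$ be its output, and name $b=(X-S)/2$ at the last stage. By Lemma 5.1(a), with probability $1-O(n^{-7})$,

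$$
\|b\|\le n\quad\Longrightarrow\quad|\langle\nu_T,b\rangle|\le\sqrt{2\gamma n}<\sqrt n/5 .
$$

This implication involves only the links and the output. So it also holds with probability $1-O(n^{-7})$ in the actual run. By Lemma 3.2, it excludes that $(X,S)$ halves the gap. □

**Remark 6.1.** The short-step method of [10] is an algorithm of Figure 1, and it halves the gap with $O(\sqrt n)$ queries. Hence the worst-case number of queries needed for this task is $n^{1/2+o(1)}$, with or without randomization.

**Remark 6.2.** Theorem 6.1 applies to every kernel function, including those that depend on $n$ or change between iterations. It also applies to every step size rule, including the unequal step sizes of [5], and to predictor–corrector and higher-order methods, provided that each solve is counted. The Cartesian $P_*(\kappa)$-LCPs over symmetric cones of [12] contain (1.1) for every $\kappa\ge0$. So no such method can halve the gap on that class with $O(n^\alpha)$ Newton systems for any $\alpha<1/2$, where $n$ is the rank of the cone.

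## 7. Conclusion

We have shown that $\Omega(\sqrt n/\log^2n)$ Newton systems or products are needed to halve the gap of a monotone SDLCP. This holds for randomized algorithms, for exact answers, and from a perfectly centered starting point. On this class, new kernel functions and step size rules can lower the worst-case cost of halving the gap below $\sqrt n$ by at most a factor $O(\log^2 n)$.

The proof does not remove that factor, and it does not give the factor $\log(1/\epsilon)$ of the upper bound for accuracy $\epsilon$. It uses the semidefinite cone in Lemma 4.1, and the independence of the initial and final spaces of $G$ in Lemma 5.1(b). For these reasons it does not apply to the nonnegative orthant, to self-adjoint operators, or to semidefinite optimization. Determining the exact exponent for randomized algorithms in those cases is a natural topic for further research.

## References

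[1] X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186 (2022).

[2] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression. Proceedings of COLT (2020).

[3] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. I, North-Holland (2001) 317–366.

[4] L. Derbal, Z. Kebbiche, An efficient parameterized logarithmic kernel function for semidefinite optimization. Acta Mathematicae Applicatae Sinica, English Series **36**(3) (2020) 753–770.

[5] L. Derbal, Z. Kebbiche, An interior-point algorithm for $P_*(\kappa)$-LCPs based on a new kernel function with a double barrier term. Filomat **38**(24) (2024) 8461–8479.

[6] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).

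[7] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Mathematical Programming **113** (2008) 1–14.

[8] S. Jiang, R. Kyng, G. Zöcklein, Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026).

[9] J.T. Kent, A.M. Ganeiber, K.V. Mardia, A new unified approach for the simulation of a wide class of directional distributions. Journal of Computational and Graphical Statistics **27**(2) (2018) 291–301.

[10] M. Kojima, S. Shindoh, S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM Journal on Optimization **7**(1) (1997) 86–125.

[11] Y.T. Lee, A. Sidford, Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. Proceedings of FOCS (2014).

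[12] G. Lesaja, G.Q. Wang, D.T. Zhu, Interior-point methods for Cartesian $P_*(\kappa)$-linear complementarity problems over symmetric cones based on the eligible kernel functions. Optimization Methods and Software **27**(4–5) (2012) 827–843.

[13] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026).

[14] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[15] J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization. Mathematical Programming **93**(1) (2002) 129–171.

[16] M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. Proceedings of STOC (2018).

[17] M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Annals of Operations Research **62** (1996) 233–252.

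[18] R. Vershynin, High-Dimensional Probability. Cambridge University Press, 2018.

[19] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems **29** (2016).

[20] W. Wu, C. Fang, Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095 (2026).
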